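# Laplace Meets Volterra: Viscosity Representations for Smoothed Infimal Convolutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace's method turns the Hopf–Lax formula for a convex Hamiltonian $H$ into an integral. For quadratic $H$ this integral solves the viscous Burgers' equation, and Tibshirani, Wu Fung, Heaton and Osher asked whether it solves a viscosity-like equation in general. We show that the answer depends on whether the equation may have memory. Without memory, no equation exists unless $H$ is quadratic. With memory, an exact equation exists for every uniformly convex $H \in C^4$ with bounded derivatives of orders two to four. It obeys a comparison principle, is linearized by the Cole–Hopf transform, and agrees to first order with a viscous Hamilton–Jacobi equation. We also show that equations of this type cannot exist when the Hessian of $H$ degenerates.

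## 1 Introduction

The transform of Hopf (1950) and Cole (1951) solves a nonlinear partial differential equation (PDE) with a single integral. It identifies a viscous Hamilton–Jacobi solution with a Gaussian log-partition function, and expresses a posterior mean through its gradient. This identity underlies recent sampling methods for proximal operators. It requires the Hamiltonian to be quadratic.

The integral itself has no such restriction. Tibshirani et al. (2024) observed that it is Laplace's approximation to an infimal convolution, and so makes sense for every convex Hamiltonian. In their Section 2.2 they asked whether the PDE survives as well: is this approximation always produced by some viscosity-like modification of the Hamilton–Jacobi equation?

We answer this question in two parts. If the equation must determine the future from the present, then the answer is no for every nonquadratic Hamiltonian, whatever viscosity term is used. If the equation may also consult the past, with a mean delay of the order of the viscosity, then the answer is yes for all sufficiently regular uniformly convex Hamiltonians. The second part is our main result. It rests on the fact that Laplace's kernel, suitably normalized, is exactly the Green's function of a random walk in space and time.

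**Outline.** The rest of this section fixes notation and reviews related work. Section 2 treats equations without memory, and Section 3 treats equations with memory. Section 4 discusses what remains open. All proofs are in the appendix.

### 1.1 Laplace's approximation

Throughout, $H:\mathbb R^d\to\mathbb R$ is convex and superlinear, so its conjugate $L=H^*$ is also finite, convex and superlinear. We normalize $H(0)=0$, and call $H$ *quadratic* if it is a polynomial of degree two. For Lipschitz $f$, the problem

$$\partial_t u+H(\nabla u)=0,\qquad u(\cdot,0)=f \tag{1}$$

is solved by the infimal convolution $u(x,t)=\inf_y\{f(y)+tL((x-y)/t)\}$ (Evans, 2010). Laplace's approximation to the minimizer is the posterior mean

$$y^\delta(x,t)=\frac{\int y\, e^{-[f(y)+tL((x-y)/t)]/\delta}\,dy}{\int e^{-[f(y)+tL((x-y)/t)]/\delta}\,dy}, \tag{2}$$

and the corresponding approximation to the minimum is

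$$u^\delta(x,t)=-\delta\log\int k_{t/\delta}(z)\,e^{-f(x-\delta z)/\delta}\,dz,\qquad k_t(z)=\frac{e^{-tL(z/t)}}{\int e^{-tL(y/t)}\,dy}. \tag{3}$$

We write $u^\delta[f]$ and $y^\delta[f]$ to display the initial data. The first determines the second, because

$$y^\delta[f]=\nabla_\theta\, u^\delta[f+\langle\theta,\cdot\rangle]\big|_{\theta=0}. \tag{4}$$

### 1.2 Viscous Burgers' equation

When $H=\|\cdot\|^2/2$, the density $k_t$ is the heat kernel, and

$$\partial_tu^\delta+\tfrac12\|\nabla u^\delta\|^2=\tfrac\delta2\Delta u^\delta,\qquad y^\delta=x-t\nabla u^\delta. \tag{5}$$

This equation has a comparison principle, is translation invariant, depends on $\delta$ only through a rescaling, and is linear in $e^{-u^\delta/\delta}$. These are the properties we would like to keep for general $H$.

### 1.3 Related work

**Viscosity and Laplace's method.** The identities (5) are the basis of Darbon and Langlois (2021) and Osher et al. (2023). Later analyses of these estimators, including Di et al. (2026), Morales et al. (2026) and Naldi et al. (2026), also use the Gaussian kernel. Chaintron and Daudin (2025) find the optimal vanishing viscosity rate for uniformly convex $H$, with Laplacian viscosity. Closest to our Section 3 is the entropy penalization scheme of Gomes and Valdinoci (2007), which iterates an integral like (3) with a fixed time step. That scheme is monotone and linearizable, but it produces convolution powers of one kernel, and so does not return (2). We know of no earlier answer to the question of Tibshirani et al.

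**Characterizations of the Gaussian.** Dytso et al. (2018) determine when the density proportional to $e^{-|x|^q}$ is self-decomposable, which bears on Section 2 for one-dimensional power Hamiltonians. More generally, if $H$ grows polynomially then Theorem 1 below follows from Hadamard factorization and the theorem of Marcinkiewicz (1939). Our proof needs no growth condition, and starts from a subharmonicity principle of Hartogs (1906). The different question of when Laplace's expansion is exact is studied by Daniels (1980) and Kontsevich and Odesskii (2023).

**Renewal theory.** Green's functions of random walks are known to look asymptotically like Laplace kernels (Ney and Spitzer, 1966). We solve an inverse problem, in which the Green's function is prescribed exactly and a nonnegative step law must be found. With no space variable, log-convexity suffices for this by a lemma of Kaluza (1928); see Gripenberg et al. (1990) for continuous time. We combine that idea with Levi's method of frozen coefficients (Friedman, 1964) and with weighted convolution algebras in the style of Chover et al. (1973).

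## 2 Equations without memory

### 2.1 Zeros of the Laplace transform

The obstruction comes from the entire function $M_t(\zeta)=\int e^{\zeta\cdot z}k_t(z)\,dz$, where $\zeta\in\mathbb C^d$. The next theorem is proved in Appendix A.1.

**Theorem 1.** *If $H$ is not quadratic, then $M_t$ has a zero in $\mathbb C^d$ for almost every $t>0$.*

A zero of $M_t$ is a mode of the initial data that cannot be seen at time $t$. Such a mode always reappears, as we show in Appendix A.2.

**Corollary 1.** *Let $H$ be nonquadratic and $\delta>0$. For almost every $s>0$ there are smooth Lipschitz functions $f_0,f_1$ with*

$$u^\delta[f_0](\cdot,s)\equiv u^\delta[f_1](\cdot,s),\qquad u^\delta[f_0](\cdot,t)\not\equiv u^\delta[f_1](\cdot,t),$$

*for all $t>s$ outside a discrete set. For each such $t$, there is also $f\in C_c^\infty$ for which $u^\delta[f](\cdot,t)$ takes a value outside the interval $[\inf u^\delta[f](\cdot,s),\ \sup u^\delta[f](\cdot,s)]$.*

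Thus $u^\delta$ solves no equation $\partial_tu=F(t,u(\cdot,t))$ with forward uniqueness, even if $F$ is nonlocal or of arbitrary order. Changing the normalizing constant in (3) does not help.

Finiteness of $H$ matters here. For $H(p)=-\log(1-p)$, the density $k_t$ is Gamma$(t+1)$, which does evolve by convolution.

### 2.2 Recovering the posterior mean

One might hope that some function other than $u^\delta$ solves a viscous equation, and yields $y^\delta$ through its gradient as in (5). This is impossible too. The proof is in Appendix A.3.

**Theorem 2.** *Fix $\delta>0$. Let $S_t$, $t>0$, map smooth Lipschitz functions to $C^1$ functions, and commute with translations and with the addition of constants. Assume that $S_sf\le S_s\tilde f$ implies $S_tf\le S_t\tilde f$ whenever $s<t$. If there are maps $\Psi_t:\mathbb R^d\to\mathbb R^d$ such that*

$$y^\delta[f](x,t)=x-\Psi_t(\nabla S_tf(x))\qquad\text{for all } f,x,t,$$

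*then $H$ is quadratic.*

No relation between $S_t$ and (1) is assumed, and no regularity of $\Psi_t$. The natural candidate, Laplacian viscosity with $\Psi_t=t\nabla H$, is one special case.

## 3 Equations with memory

### 3.1 Exact representation

Call a measurable $J:\mathbb R^d\times(0,\infty)\to[0,\infty)$ a *memory kernel for $H$* if, for every $p\in\mathbb R^d$, the tilted kernel $J_p(z,s)=e^{p\cdot z-sH(p)}J(z,s)$ satisfies

$$\iint J_p\,dz\,ds=1,\qquad m(p):=\iint s\,J_p\,dz\,ds<\infty. \tag{6}$$

Given such a kernel and a constant $\beta>0$, define

$$\begin{aligned}\mathcal N^\delta[w](x,t)={}&\int_0^{t/\delta}\!\!\int e^{[w(x,t)-w(x-\delta z,\,t-\delta s)]/\delta}J(z,s)\,dz\,ds\\&+\beta\int e^{[w(x,t)-w(x-\delta z,\,0)]/\delta}J(z,t/\delta)\,dz-1,\end{aligned}$$

and consider the Volterra problem

$$\mathcal N^\delta[w]=0\ \text{ for } t>0,\qquad w(\cdot,0)=f. \tag{7}$$

This is a monotone equation in the sense of Barles and Souganidis (1991), and it is linear in $e^{-w/\delta}$. The first integral involves difference quotients of $w$ at scale $\delta$, and the second carries the initial condition. The first condition in (6) ties the equation to $H$. For $H=\|\cdot\|^2/2$, the choice $J=e^{-s}k_s(z)$, $\beta=1$ makes (7) an integrated form of the PDE in (5).

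We call $w$ *admissible* if it is measurable and $|w(x,t)|\le C_T(1+\|x\|)$ for $t\le T$, for every $T$. Our assumption on the Hamiltonian is:

$$H\in C^4,\qquad \nabla^2H\succeq cI \text{ for some } c>0,\qquad \nabla^2H,\ \nabla^3H,\ \nabla^4H \text{ are bounded}. \tag{8}$$

The next theorem is proved in Appendices A.4 and A.5.

**Theorem 3.** *Assume (8), and let $r(\tau)=\frac12+\frac12(1+\tau)^{-1/2}$. For every sufficiently small $h>0$ there is a memory kernel $J$ for $H$ with*

$$J(z,s)\asymp h(1+hs)^{-5/2}k_s(z),\qquad m(p)=\frac2h\sqrt{\frac{\det\nabla^2H(0)}{\det\nabla^2H(p)}}, \tag{9}$$

*such that the following hold with $\beta=1/h$, for every $\delta>0$.*

*(a) If $w,\tilde w$ are admissible, $\mathcal N^\delta[w]\le0\le\mathcal N^\delta[\tilde w]$, and $w\le\tilde w$ at $t=0$, then $w\le\tilde w$ everywhere.*

*(b) For every Lipschitz $f$, the unique admissible solution of (7) is*

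$$w^\delta(x,t)=u^\delta(x,t)-\delta\log r(ht/\delta),$$

*and it converges uniformly to $f$ as $t\to0^+$.*

*The threshold for $h$ and the constants in (9) depend only on $H$.*

One kernel serves all $f$, all $\delta$ and all times, including those after shocks have formed in (1). The term $-\delta\log r(ht/\delta)$ only changes the normalizing constant in (3). It lies in $[0,\delta\log2]$ and does not depend on $x$ or $f$. Hence (4), with $w^\delta$ in place of $u^\delta$, returns exactly the posterior mean (2).

The equation in fact produces the whole posterior. Since $\mathcal N^\delta[w^\delta]=0$, its two integrands together form a probability distribution for a jump from $(x,t)$ to $(x-\delta z,t-\delta s)$ or to $(x-\delta z,0)$.

**Corollary 2.** *Under the conditions of Theorem 3, the Markov chain with these jumps, started at $(x,t)$, reaches time zero after finitely many steps almost surely. Its final position has density proportional to $e^{-[f(y)+tL((x-y)/t)]/\delta}$, and thus has mean $y^\delta(x,t)$.*

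### 3.2 Effective viscosity

We now explain why (7) should be regarded as a viscous form of (1). If $w$ is affine, then (6) and (9) show that $\mathcal N^\delta[w]$ has a limit as $\delta\to0^+$, possibly infinite, with the same sign as $\partial_tw+H(\nabla w)$. Near classical solutions we can identify the next term. The proof is in Appendix A.6.

**Theorem 4.** *Let $J,\beta$ be as in Theorem 3. Let $u$ be a $C^2$ solution of (1) on $\mathbb R^d\times[0,T]$ with bounded first and second derivatives. Let $\psi$ be bounded and $C^1$ with bounded first derivatives, and put $w=u+\delta\psi$. At each point with $0<t<T$, as $\delta\to0^+$,*

$$\frac{\mathcal N^\delta[w]}{m(\nabla u)}=\partial_tw+H(\nabla w)-\frac\delta2\operatorname{tr}\big(\nabla^2H(\nabla w)\,\nabla^2w\big)+o(\delta).$$

So the effective viscosity is $\frac\delta2\operatorname{div}\nabla H(\nabla w)$, which reduces to the Laplacian term in (5) when $H=\|\cdot\|^2/2$.

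### 3.3 Limits of the representation

Theorem 3 assumes a nondegenerate Hessian, and produces a memory with a polynomial tail. The next theorem, proved in Appendix A.7, shows that neither feature can be removed in general.

**Theorem 5.** *Suppose there are $\delta,\beta>0$, a memory kernel $J$ for $H$, and a locally bounded measurable $\alpha:[0,\infty)\to\mathbb R$, such that $u^\delta[f]+\alpha(t)$ solves (7) for every linear $f$.*

*(a) If $H\in C^2$, then $\nabla^2H$ is positive definite everywhere.*

*(b) If $H=\|\cdot\|_a^a/a$ with $1<a<\infty$, then $a=2$.*

*(c) If $d=1$, (8) holds, and $\iint s^2J_p<\infty$ for all $p$, then $H$ is quadratic.*

## 4 Discussion

The Cole–Hopf correspondence has two parts. A log-partition function solves a monotone regularization of a Hamilton–Jacobi equation, and this regularization has no memory. We have shown that the first part holds for every Hamiltonian satisfying (8), while the second singles out quadratics.

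Some questions remain. We do not know how far the uniform bounds in (8) can be relaxed at infinity, or the best tail exponent in (9). Theorem 5 concerns equations of the form (7) with finite mean memory, so it leaves open a representation with longer memory for degenerate Hamiltonians. Finally, Corollary 2 splits posterior sampling into mostly short steps, as diffusion samplers do for Gaussian noise. We have not studied whether this gives an efficient algorithm.

## A Proofs

Dividing $x$, $t$ and all function values by $\delta$ reduces every statement except Theorem 4 to the case $\delta=1$. We make this reduction outside Appendix A.6.

### A.1 Proof of Theorem 1

The function $Z(t,\theta)=\int e^{\theta\cdot v-tL(v)}\,dv$ is holomorphic on $\Omega=\{\operatorname{Re}t>0\}\times\mathbb C^d$, and $M_t(\zeta)=Z(t,t\zeta)/Z(t,0)$. Let $\mathcal E$ be the set of $t>0$ for which $Z(t,\cdot)$ has no zero. It is relatively closed by Hurwitz's theorem. We assume it has positive measure and show that $H$ is quadratic.

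**Step 1: there are no zeros at complex times.** The set $U=\{\operatorname{Re}t>0: Z(t,0)\ne0\}$ is a half-plane minus a discrete set, so it is connected. Fix $\theta\in\mathbb C^d$ and define on $U$

$$\ell(t)=\sup\{-\log|\lambda| : \lambda\in\mathbb C,\ Z(t,\lambda\theta)=0\}\in[-\infty,\infty).$$

A closed disc free of zeros stays so under small changes of $t$, hence $\ell$ is upper semicontinuous.

If $\ell(t_0)$ is finite, it is attained at a zero $\lambda_0$ of some multiplicity $n$. By Weierstrass preparation, for $t$ near $t_0$ there are $n$ zeros near $\lambda_0$, and their product $P(t)$ is holomorphic and nonzero. Then $\ell\ge-\frac1n\log|P|$, with equality at $t_0$. The right side is harmonic, so $\ell$ has the local submean property and is subharmonic.

A subharmonic function on a domain is either identically $-\infty$ or equals $-\infty$ only on a polar set, and a subset of $\mathbb R$ of positive length is not polar (Ransford, 1995, Theorems 3.5.1 and 5.3.2). As $\ell=-\infty$ on $\mathcal E$, we get $\ell\equiv-\infty$. Since $\theta$ was arbitrary, $Z(t,\cdot)$ has no zero for $t\in U$.

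If $Z(t_0,0)=0$, Hurwitz's theorem would now force $Z(t_0,\cdot)\equiv0$. This is impossible, because $Z(t_0,i\,\cdot)$ is the Fourier transform of $e^{-t_0L}$. So $Z$ has no zero in $\Omega$.

**Step 2: passing to the limit.** Let $\log Z$ be the branch on $\Omega$ that is real at real points, and put $\Phi_n(t,\theta)=n^{-1}\log Z(nt,n\theta)$. At real points $\Phi_n$ is convex and converges to $\sup_v\{\theta\cdot v-tL(v)\}=tH(\theta/t)$, hence converges locally uniformly there. Moreover,

$$\operatorname{Re}\Phi_n(t,\theta)\le\Phi_n(\operatorname{Re}t,\operatorname{Re}\theta).$$

The real parts are thus locally bounded above, and $\Phi_n(1,0)$ converges. By the Borel–Carathéodory and Montel theorems, a subsequence converges locally uniformly to a holomorphic $\Phi$.

Therefore $H$ extends to the entire function $\Phi(1,\cdot)$, and $\Phi(t,\theta)=tH(\theta/t)$ on $\Omega$ by the identity theorem. For real $p$, the last display with $\theta=ip$ gives

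$$\operatorname{Re}\,[\,tH(ip/t)\,]\le(\operatorname{Re}t)H(0)=0,\qquad\operatorname{Re}t>0. \tag{10}$$

**Step 3: concluding.** Write $\psi(z)=H(zp)/z=\sum_{n\ge0}a_nz^n$, an entire function with real coefficients. Taking $t=i/z$ in (10) shows that $\operatorname{Im}\psi(z)\ge0$ when $\operatorname{Im}z>0$. Since $|\sin n\phi|\le n\sin\phi$ on $[0,\pi]$, for $n\ge1$ and $R>0$ we have

$$|a_n|R^n=\Big|\frac2\pi\int_0^\pi\operatorname{Im}\psi(Re^{i\phi})\sin n\phi\,d\phi\Big|\le na_1R.$$

Hence $a_n=0$ for $n\ge2$. This holds for every real $p$, so the Taylor series of $H$ has no terms of degree three or more. ∎

### A.2 Proof of Corollary 1

We begin with two lemmas, which are also used later.

**Lemma 1.** *For every $A>0$, $\int e^{A\|z\|}k_t(z)\,dz\to1$ as $t\to0^+$. In particular, $M_t\to1$ locally uniformly.*

*Proof.* By convexity and superlinearity, $L(v)-L(v/2)\ge\frac12(L(v)-L(0))\ge A\|v\|-C_A$. Hence

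$$\int e^{A\|z\|}k_t(z)\,dz\le e^{tC_A}\frac{\int e^{-tL(v/2)}dv}{\int e^{-tL(v)}dv}=2^de^{tC_A}.$$

Apply this with $nA$ in place of $A$, and use Jensen's inequality. The upper limit is at most $2^{d/n}$ for every $n$. ∎

The second lemma adapts a standard argument for comparing location experiments (Torgersen, 1991). Write $\operatorname{osc}=\sup-\inf$.

**Lemma 2.** *Let $\chi,\tilde\chi$ be probability densities with all exponential moments, such that $\operatorname{osc}(\tilde\chi*\phi)\le\operatorname{osc}(\chi*\phi)$ for all $\phi\in C_c^\infty$. Then every complex zero of the Laplace transform of $\chi$ is a zero of that of $\tilde\chi$.*

*Proof.* On $C_0(\mathbb R^d)$, osc is a norm equivalent to the supremum norm. The functional $\chi*\phi\mapsto(\tilde\chi*\phi)(0)$ is well defined and bounded by osc. The Hahn–Banach and Riesz theorems give a finite signed measure $\nu$ with $\tilde\chi=\nu*\chi$ and $|\int g\,d\nu|\le\operatorname{osc}g$ for $g\in C_0$.

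Testing with $0\le g\le1$ shows that $\nu^+$ has mass at most one. Since $\nu$ has total mass one, it is a probability measure. By Tonelli's theorem it has all exponential moments, so the Laplace transforms factor. ∎

Now let $s$ be such that $M_s(\zeta)=0$ for some $\zeta=p+i\xi$. By Theorem 1, almost every $s$ qualifies. Set $f_0(x)=p\cdot x$ and $f_1(x)=p\cdot x-\log(1+\frac12\cos\xi\cdot x)$. Then

$$e^{-u^1[f_1](x,t)}-e^{-u^1[f_0](x,t)}=\tfrac12\operatorname{Re}\big(e^{-\zeta\cdot x}M_t(\zeta)\big).$$

Since $\xi\ne0$, this vanishes for all $x$ exactly when $M_t(\zeta)=0$. The function $t\mapsto M_t(\zeta)$ is real analytic, and it is not identically zero by Lemma 1. Its zeros are therefore discrete, which proves the first claim.

Suppose the second claim failed at some $t$ with $M_t(\zeta)\ne0$. The data $f=-\log(1+\epsilon\phi)$, with $\epsilon$ small, would give $\operatorname{osc}(k_t*\phi)\le\operatorname{osc}(k_s*\phi)$ for all $\phi\in C_c^\infty$. This contradicts Lemma 2. ∎

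### A.3 Proof of Theorem 2

Let $\Lambda_t=\log M_t$ on $\mathbb R^d$, and fix $p$. The density $\pi(z)=e^{p\cdot z}k_t(z)/M_t(p)$ has mean $\mu=\nabla\Lambda_t(p)$ and covariance $\Sigma=\nabla^2\Lambda_t(p)\succ0$.

**Step 1: linearizing.** For $f_0(x)=p\cdot x$, the two commutation properties give $\nabla S_tf_0\equiv p$, while $x-y^1[f_0]=\mu$. Hence $\Psi_t=\nabla\Lambda_t$, which is injective and has a smooth inverse on its range.

For $\phi\in C_c^\infty$, put $f_\epsilon=f_0-\log(1+\epsilon\phi)$ and $G=((z-\mu)\pi)*\phi$. The function $G$ is bounded and integrable, and $x-y^1[f_\epsilon]=\mu+\epsilon G/(1+\epsilon\,\pi*\phi)$. Inverting $\Psi_t$ gives, uniformly in $x$,

$$\nabla S_tf_\epsilon(x)=p+\epsilon\,\Sigma^{-1}G(x)+O(\epsilon^2\|G(x)\|). \tag{11}$$

**Step 2: the case $d\ge2$.** By (11), $\Sigma^{-1}G$ is a uniform limit of gradients, for every $\phi$. So the form $\pi\,dq$ is closed in the sense of distributions, where $q(z)=\frac12(z-\mu)^{\mathsf T}\Sigma^{-1}(z-\mu)$.

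In affine coordinates with $q=\|z\|^2/2$, this says $(z_i\partial_j-z_j\partial_i)\pi=0$ for all $i,j$. Thus $\pi$ is radial in these coordinates, and its third central moments vanish. We conclude that $\nabla^3\Lambda_t(p)=0$ for all $p$. Hence $k_t$ is Gaussian, and $L$ and $H$ are quadratic.

**Step 3: the case $d=1$.** Let $\chi_t(z)=\Sigma^{-1}\int_z^\infty(y-\mu)\pi(y)\,dy$. This is a probability density, the zero-bias transform of Goldstein and Reinert (1997), and $\Sigma^{-1}G=-(\chi_t*\phi)'$. Integrating (11),

$$\operatorname{osc}(S_tf_\epsilon-S_tf_0)=\epsilon\operatorname{osc}(\chi_t*\phi)+O(\epsilon^2).$$

The left side is nonincreasing in $t$, by the comparison assumption. So Lemma 2 applies to $\chi_s$ and $\chi_t$ for $s<t$. For $\theta\ne0$, the Laplace transform of $\chi_t$ is

$$X_t(\theta)=\frac{M_t'(p+\theta)-\Lambda_t'(p)M_t(p+\theta)}{\theta\,\Sigma\,M_t(p)}.$$

If $X_s(\theta)=0$, then $X_t(\theta)=0$ for all $t>s$, and hence for all $t>0$ by analyticity. But if $W$ is the standardized version of a draw from $\pi$, then

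$$e^{-\theta\mu}X_t(\theta)=\frac{\mathbb E\,[W(e^{\theta\sqrt\Sigma\,W}-1)]}{\theta\sqrt\Sigma}\to1\qquad\text{as } t\to0^+.$$

Here we used that $\Sigma\to0$ by Lemma 1, and that standardized log-concave variables have uniformly exponential tails. So $X_s$ has no zeros, for any $p$ and $s$.

It follows that the meromorphic function $M_s'/M_s$ takes each value in the interval $\Lambda_s'(\mathbb R)$ exactly once in $\mathbb C$, with multiplicity one. By Picard's great theorem it is rational, and then of degree one. It is real and finite on $\mathbb R$, so it is affine. Again $k_s$ is Gaussian. ∎

### A.4 A scalar renewal equation

We write $A\star B(x,\tau)=\int_0^\tau\!\int A(z,s)B(x-z,\tau-s)\,dz\,ds$, and use the same symbol for functions of time alone. The unit for $\star$ is the Dirac mass $\mathbb I$. Multiplication by the time variable is a derivation for $\star$, so

$$(\mathbb I-A)\star(\mathbb I+B)=\mathbb I\quad\Longrightarrow\quad\tau A=(\mathbb I-A)^{\star2}\star(\tau B). \tag{12}$$

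**Lemma 3.** *Let $r$ be as in Theorem 3, let $j$ be the smooth solution of $j+\rho\,r\star j=\rho r$, and let $b(\tau)=1-\int_0^\tau j$. Uniformly for $\rho$ in compact subsets of $(0,\infty)$,*

$$j(\tau)\asymp(1+\tau)^{-5/2},\qquad 0\le b(\tau)\le C(1+\tau)^{-3/2}.$$

*Proof.* **Upper bounds.** Convolving $(\mathbb I-j)\star(\mathbb I+\rho r)=\mathbb I$ with the constant $1$ gives $b+\rho\,r\star b=1$. Differentiating, $b'+\rho b=-\rho\,r'\star b$. Hence

$$b=e^{-\rho\tau}+F\star b,\qquad F=\rho e^{-\rho\tau}\star(-r').$$

Here $0\le F\le C(1+\tau)^{-3/2}$ and $\int F=1/2$. Among $n$ times that sum to $\tau$, one is at least $\tau/n$. This gives $F^{\star n}\le Cn^{5/2}2^{-n}(1+\tau)^{-3/2}$, and summing the Neumann series proves the bound on $b$. It also follows that $j=-b'$ is bounded.

Next, $\tau r=1\star1\star(\mathbb I+(\tau r)'')$, and $|(\tau r)''|\le C(1+\tau)^{-3/2}$. So (12) gives

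$$\tau j=\rho\,b\star b\star(\mathbb I+(\tau r)'')=O((1+\tau)^{-3/2}).$$

**Lower bound.** Divide the equation for $j$ by $r(\tau)$ and differentiate. For $g=j/r$ we find $g(0)=\rho$ and

$$g'(\tau)+\rho g(\tau)=\rho\int_0^\tau j(s)\,\frac{r(\tau-s)}{r(\tau)}\Big(\int_{\tau-s}^\tau(\log r)''\Big)\,ds.$$

A direct calculation gives $(\log r)''\ge\frac3{16}(1+\tau)^{-5/2}$. Up to a first zero of $j$ the right side is nonnegative, so $g\ge\rho e^{-\rho\tau}$ there. Hence $j$ has no zero, and this bound holds everywhere.

For $\tau\ge1$, keeping only $s\le1$ now gives $g'+\rho g\ge c(1+\tau)^{-5/2}$. Integrating over $[\tau-1,\tau]$ proves the lower bound for $\tau\ge2$. For $\tau\le2$ it follows from $g\ge\rho e^{-\rho\tau}$. ∎

### A.5 Proof of Theorem 3 and Corollary 2

We define $J$ by inverting a Volterra operator, and the task is to prove that it is positive. This is done directly for short times (step 2), and by comparison with a Gaussian problem for long times (steps 3 and 4). Constants $c,C$ depend only on $H$, and $h\le1$. The conjugate $L$ also satisfies (8).

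**Step 1: estimates on the tilted kernel.** For $p\in\mathbb R^d$ put $v=\nabla H(p)$, and define

$$D_p(\xi)=L(v+\xi)-L(v)-p\cdot\xi,\qquad Q_p(\sigma,\eta)=\frac{D_p(\sigma\eta)}{\sigma^2},\qquad G_p(\sigma,\eta)=\frac{e^{-Q_p(\sigma,\eta)}}{\int e^{-Q_0(\sigma,\cdot)}}.$$

At $\sigma=0$ we set $Q_p(0,\eta)=\frac12\eta^{\mathsf T}\nabla^2H(p)^{-1}\eta$. Since $tL(x/t)=p\cdot x-tH(p)+tD_p(x/t-v)$ and $H(0)=0$,

$$e^{p\cdot x-tH(p)}k_t(x)=t^{-d/2}\,G_p\big(t^{-1/2},(x-tv)/\sqrt t\big). \tag{13}$$

We have $Q_p\asymp\|\eta\|^2$. Thus $G_p\le Ce^{-c\|\eta\|^2}$ and $G_p(\sigma,0)\asymp1$, for all $p$ and $\sigma$.

The difference $P=Q_p(\sigma,\eta)-Q_p(0,\eta)$ equals $\sigma^{-2}T(\sigma\eta)$, where $T$ is the second-order Taylor remainder of $L$ at $v$. We have $\|\nabla^lT(\xi)\|\le C\|\xi\|^{3-l}$ for $l\le3$, and $\|\nabla^4T\|\le C$. Also $\sigma\partial_\sigma P=\eta\cdot\nabla_\eta P-2P$. So for $\sigma\le1$ and $i+l\le4$, the derivative $(\sigma\partial_\sigma)^i\nabla_\eta^lP$ is bounded by $\sigma$ times a fixed polynomial in $\|\eta\|$.

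Apply this to both the numerator and the denominator of $G_p$. For $\Delta_p=G_p(\sigma,\eta)-G_p(0,\eta)$, we obtain

$$\|(\sigma\partial_\sigma)^i\nabla^l_\eta\Delta_p\|\le C\sigma e^{-c\|\eta\|^2},\qquad \sigma\le1,\quad i+l\le4. \tag{14}$$

For $i=l=0$ the bound also holds when $\sigma>1$, by the bound on $G_p$.

**Step 2: definition of $J$, and short times.** Given $(x,t)$, choose $p=\nabla L(x/t)$, so that $x=tv$. By (13), the tilted versions of $k_s$ and $k_{t-s}$ are bounded by multiples of Gaussian densities whose convolution is at most $Ct^{-d/2}$. The tilted version of $k_t(x)$ is at least $ct^{-d/2}$. Therefore

$$k_s*k_{t-s}\le C_0k_t,\qquad 0<s<t. \tag{15}$$

Let $K(x,t)=h\,r(ht)\,k_t(x)$. By (15), $K^{\star n}\le h(C_0ht)^{n-1}k_t/(n-1)!$. We may thus define

$$J=\sum_{n\ge1}(-1)^{n-1}K^{\star n},\qquad\text{so that}\qquad(\mathbb I-J)\star(\mathbb I+K)=\mathbb I. \tag{16}$$

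We have $|J-K|\le h(e^{C_0ht}-1)k_t$ and $\frac12hk_t\le K\le hk_t$. This proves the two-sided bound in (9) when $ht\le\tau_0$, where $e^{C_0\tau_0}=5/4$.

**Step 3: freezing the coefficients.** Fix $p$. For a kernel $A$, define

$$A^\sharp(y,\tau)=h^{-1-d/2}e^{p\cdot x-tH(p)}A(x,t),\qquad t=\tau/h,\quad x=tv+y/\sqrt h.$$

This map preserves $\star$. Let $\gamma_\tau$ be the density of $N(0,\tau\nabla^2H(p))$, and let $\rho=(\det\nabla^2H(p)/\det\nabla^2H(0))^{1/2}\asymp1$. By (13),

$$K^\sharp=\bar K+E,\qquad\bar K=\rho\,r(\tau)\gamma_\tau(y),\qquad E=r(\tau)\,\tau^{-d/2}\Delta_p\big(\sqrt{h/\tau},\,y/\sqrt\tau\big).$$

With $j,b$ from Lemma 3, put $\bar J=j(\tau)\gamma_\tau$ and $B=b(\tau)\gamma_\tau$. As $\gamma_\tau$ is a convolution semigroup, $(\mathbb I-\bar J)\star(\mathbb I+\bar K)=\mathbb I$.

Let $\Gamma_\tau$ be the density of $N(0,C_1\tau I)$, for a large constant $C_1$, and define the complete norm

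$$\|A\|_\omega=\sup_{y,\tau}\frac{|A(y,\tau)|}{\omega(\tau)\Gamma_\tau(y)},\qquad\omega(\tau)=\tau^{-1/2}(1+\tau)^{-1}.$$

Since $\omega\star\omega(\tau)\le2\omega(\tau/2)\int\omega\le C\omega(\tau)$, we have $\|A\star A'\|_\omega\le C\|A\|_\omega\|A'\|_\omega$. By Lemma 3, the norms of $\bar J$, $\tau\bar J$ and $B$ are at most $C$.

We claim that

$$R=(\mathbb I-\bar J)\star E,\quad S=(\mathbb I-\bar J)^{\star2}\star(\tau E)\qquad\text{satisfy}\qquad\|R\|_\omega+\|S\|_\omega\le C\sqrt h. \tag{17}$$

The operator $\tau\partial_\tau$ acts on $\Delta_p$ as $-\frac12(\sigma\partial_\sigma+\eta\cdot\nabla_\eta)$. So (14) gives $|E|\le C\sqrt{h/\tau}\,\Gamma_\tau$ for all $\tau$, and

$$\|\partial_\tau^i\nabla_y^lE\|\le C\sqrt h\,\tau^{-1/2-i-l/2}\,\Gamma_\tau,\qquad\tau\ge1,\quad 2i+l\le4. \tag{18}$$

Use a smooth cutoff in $\tau$ to write $E=E_1+E_2$, with $E_1$ supported in $\tau\le2$ and $E_2$ in $\tau\ge1$. Then $\|E_1\|_\omega+\|\tau E_1\|_\omega\le C\sqrt h$, which handles the contribution of $E_1$ to (17).

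For $E_2$ we need cancellation. Let $\mathcal P=\partial_\tau-\frac12\operatorname{tr}(\nabla^2H(p)\nabla_y^2)$, and let $F$ be any of $E_2$, $\tau E_2$ and $\mathcal P(\tau E_2)$. Integrating $\frac d{ds}[\,b(s)\,\gamma_s*F(\cdot,\tau-s)\,]$ over $0<s<\tau$ gives

$$(\mathbb I-\bar J)\star F=B\star\mathcal PF.$$

The contributions of $E_2$ to $R$ and $S$ are therefore $B\star\mathcal PE_2$ and $B\star B\star\mathcal P^2(\tau E_2)$. By (18), both $\mathcal PE_2$ and $\mathcal P^2(\tau E_2)$ are bounded by $C\sqrt h\,\tau^{-3/2}\Gamma_\tau$, and they vanish for $\tau<1$. This proves (17).

**Step 4: long times.** On bounded time intervals, all kernels below are bounded by a multiple of $\tau^{-1/2}\Gamma_\tau$, so the convolution identities hold pointwise.

By (17), for small $h$ the Neumann series gives $(\mathbb I+R)^{-1}=\mathbb I+R'$ with $\|R'\|_\omega\le C\sqrt h$. From $(\mathbb I-\bar J)\star(\mathbb I+K^\sharp)=\mathbb I+R$ and (16), we get

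$$\mathbb I-J^\sharp=(\mathbb I+R')\star(\mathbb I-\bar J).$$

Applying (12) to the pairs $(J^\sharp,K^\sharp)$ and $(\bar J,\bar K)$,

$$\tau J^\sharp=(\mathbb I+R')^{\star2}\star(\mathbb I-\bar J)^{\star2}\star(\tau\bar K+\tau E)=(\mathbb I+R')^{\star2}\star(\tau\bar J+S).$$

Hence $\|\tau J^\sharp-\tau\bar J\|_\omega\le C\sqrt h$. At $y=0$ and $\tau\ge\tau_0$, this reads

$$|J^\sharp(0,\tau)-j(\tau)\gamma_\tau(0)|\le C\sqrt h\,(1+\tau)^{-5/2}\tau^{-d/2}.$$

By Lemma 3, $j(\tau)\gamma_\tau(0)\asymp(1+\tau)^{-5/2}\tau^{-d/2}$. Also $K^\sharp(0,\tau)\asymp\tau^{-d/2}$. So for $h$ below a threshold independent of $p$ and $\tau$,

$$J^\sharp(0,\tau)/K^\sharp(0,\tau)\asymp(1+\tau)^{-5/2}.$$

Every point $(x,t)$ corresponds to $y=0$ under the choice $p=\nabla L(x/t)$, and the ratio then equals $J(x,t)/K(x,t)$. This proves the two-sided bound in (9) at all points. In particular $J>0$.

**Step 5: $J$ is a memory kernel.** Let $j_p(t)=\int J_p(x,t)\,dx$ and $\kappa_p(t)=\int e^{p\cdot x-tH(p)}K(x,t)\,dx$. Both are bounded, and $\kappa_p(t)\to h\rho/2$ as $t\to\infty$, by (13) and (14). Taking Laplace transforms in (16),

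$$1-\hat j_p(\lambda)=\frac1{1+\hat\kappa_p(\lambda)}\sim\frac{2\lambda}{h\rho}\qquad\text{as }\lambda\to0^+.$$

By monotone convergence, $\int j_p=1$ and $m(p)=2/(h\rho)$.

**Step 6: comparison and the solution formula.** By (9) and (15), $J^{\star n}\le C^nt^{n-1}k_t/(n-1)!$. In part (a), the function $W=e^{-\tilde w}-e^{-w}$ satisfies $W\le J\star W$. As $J\ge0$, we can iterate to get $W\le J^{\star n}\star|W|$. The right side tends to zero, because $W$ grows at most exponentially in $x$ and the exponential moments of $k_t$ are bounded on bounded time intervals. This proves (a).

For (b), note that $e^{-w^1(\cdot,t)}=h^{-1}K(\cdot,t)*e^{-f}$. Convolving the identity $K=J\star K+J$ in space with $h^{-1}e^{-f}$ gives exactly $\mathcal N^1[w^1]=0$. Admissibility and convergence to $f$ follow from Lemma 1, since $f$ is Lipschitz. Uniqueness follows from (a).

Finally we prove Corollary 2. The exponential factors along a path of the chain telescope. So the chain reaches time zero at its $n$th step, at a position in $dy$, with probability

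$$h^{-1}e^{w^1(x,t)}J^{\star n}(x-y,t)\,e^{-f(y)}\,dy.$$

Since $\sum_{n\ge1}J^{\star n}=K$, the sum over $n$ is the normalized posterior density. ∎

### A.6 Proof of Theorem 4

Fix $(x,t)$, and put $p=\nabla u(x,t)$, $v=\nabla H(p)$ and $\xi=z-sv$. Constants may now depend on everything except $\delta,z,s$. By (9) and (13),

$$J_p(z,s)\le C(1+s)^{-5/2}s^{-d/2}e^{-sD_p(\xi/s)}. \tag{19}$$

The first two $p$-derivatives of $\int J_p(z,s)\,dz$ are therefore $O((1+s)^{-3/2})$, uniformly in $p$. We may thus differentiate $\iint J_p=1$ twice, which gives

$$\iint\xi\,J_p=0,\qquad\iint\xi\xi^{\mathsf T}J_p=m(p)\nabla^2H(p). \tag{20}$$

Along the characteristic line through $(x,t)$, which has velocity $v$, we have $\nabla u=p$ and $u$ changes at rate $L(v)$. A Taylor expansion in space about this line gives, for $s\le t/\delta$,

$$\frac{u(x,t)-u(x-\delta z,t-\delta s)}\delta=p\cdot z-sH(p)+q,\qquad q=-\frac\delta2\,\xi^{\mathsf T}A\,\xi.$$

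Here $A$ is bounded, and $A\to\nabla^2u(x,t)$ as $\delta\to0^+$ for fixed $(z,s)$.

To control $e^q$, follow the characteristic forward to time $T$, and let $a=(T-t)/\delta$. By Fenchel's inequality, the increment of $u$ along a segment is at most its duration times $L$ of its velocity. Apply this to the segment from $(x-\delta z,t-\delta s)$ to $(x+\delta av,T)$, and use the strong convexity of $D_p$:

$$q\le(s+a)D_p\Big(\frac\xi{s+a}\Big)\le sD_p(\xi/s)-c\,\frac a{s+a}\,\frac{\|\xi\|^2}s.$$

As $a/(s+a)\ge1-t/T$, the bound (19) yields

$$\max(1,e^q)\,J_p\le C(1+s)^{-5/2}s^{-d/2}e^{-c\|\xi\|^2/s},\qquad s\le t/\delta. \tag{21}$$

Let $q'=\psi(x,t)-\psi(x-\delta z,t-\delta s)$, which is bounded. The second integral in $\mathcal N^\delta$ is $O(\delta^{5/2})$ by (21), and the mass of $J_p$ on $s>t/\delta$ is $O(\delta^{3/2})$. Hence

$$\mathcal N^\delta[w]=\int_0^{t/\delta}\!\!\int(e^{q+q'}-1)J_p\,dz\,ds+O(\delta^{3/2}).$$

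We have $|q+q'|\le C\delta(s+\|\xi\|+\|\xi\|^2)$, so (21) justifies dominated convergence after dividing by $\delta$. Using (20),

$$\frac{\mathcal N^\delta[w]}\delta\to m(p)\Big(\partial_t\psi+v\cdot\nabla\psi-\tfrac12\operatorname{tr}\big(\nabla^2H(p)\nabla^2u\big)\Big).$$

This is the claim, because $\partial_tw+H(\nabla w)=\delta(\partial_t\psi+v\cdot\nabla\psi)+O(\delta^2)$. ∎

### A.7 Proof of Theorem 5

Define

$$V_p(t)=t^{d/2}\int e^{t(p\cdot v-L(v)-H(p))}\,dv,\qquad g_p=e^{-\alpha}V_p/V_0,\qquad j_p(s)=\int J_p(z,s)\,dz.$$

For $f(x)=p\cdot x$ we have $e^{-u^1-\alpha}=e^{-p\cdot x+tH(p)}g_p(t)$. So (7) becomes the renewal equation $g_p=j_p\star g_p+\beta j_p$. By Lemma 1, $g_p$ is bounded on bounded intervals, and therefore $g_p=\beta\sum_{n\ge1}j_p^{\star n}$. Thus

$$\hat g_p(\lambda)=\frac{\beta\,\hat j_p(\lambda)}{1-\hat j_p(\lambda)}\sim\frac\beta{m(p)\lambda}\qquad\text{as }\lambda\to0^+. \tag{22}$$

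Since $g_p/g_{p'}=V_p/V_{p'}$, it follows that no ratio $V_p/V_{p'}$ can tend to $0$ or $\infty$ as $t\to\infty$. We also note that if $H$ is $C^2$ near $p'$ with $\nabla^2H(p')\succ0$, then $V_{p'}$ has a finite positive limit by Laplace's method.

**Part (a).** The map $\nabla H$ is onto, so by Sard's theorem there is a point $p'$ with $\nabla^2H(p')\succ0$. Suppose $\nabla^2H(p)$ is singular. We have $V_p(t)=\int e^{-F_t^*(\eta)}\,d\eta$, where

$$F_t(\theta)=t\,[H(p+\theta/\sqrt t)-H(p)]-\sqrt t\,\nabla H(p)\cdot\theta\ \to\ \tfrac12\theta^{\mathsf T}\nabla^2H(p)\theta$$

locally uniformly. Hence $F_t^*(\eta)\ge\|\eta\|-C$ for large $t$, and $F_t^*(\eta)\to\infty$ for all $\eta$ outside the range of $\nabla^2H(p)$. That range is a null set. By dominated convergence $V_p\to0$, a contradiction.

**Part (b).** Take $p'=(1,\dots,1)$. By homogeneity, $V_0(t)$ is proportional to $t^{d/a-d/2}$. This tends to $0$ or $\infty$ unless $a=2$.

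**Part (c).** With finite second moments, (22) improves to $\hat g_p(\lambda)=\beta/(m(p)\lambda)+O(1)$. Laplace's expansion gives $V_p(t)=V_p(\infty)(1+a_p/t+o(1/t))$, where, evaluating at $v=H'(p)$,

$$a_p=\frac{5(L''')^2}{24(L'')^3}-\frac{L''''}{8(L'')^2}=\frac3{16}\,\varphi^{1/2}\varphi'',\qquad\varphi=(L'')^{-2/3}.$$

Let $\kappa=V_p(\infty)/V_0(\infty)$. By (22), $\kappa=m(0)/m(p)$, so $\hat g_p-\kappa\hat g_0$ stays bounded as $\lambda\to0^+$. On the other hand,

$$g_p(t)-\kappa g_0(t)=\kappa\,(a_p-a_0+o(1))\,g_0(t)/t\qquad\text{as } t\to\infty.$$

Integrating (22) in $\lambda$ shows that $\int_1^\infty g_0(t)\,dt/t=\infty$. These facts force $a_p=a_0$ for all $p$.

Thus $\varphi''$ has constant sign on $\mathbb R$. As $\varphi$ is bounded by (8), it is constant, and $H$ is quadratic. ∎
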